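# Fully Observed Bayesian Networks Can Hide Their Entropy and Their Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network of bounded in-degree can be learned from polynomially many samples, and in polynomial time if the order of its variables is known. We ask whether its density can be learned in polynomial time when the order is unknown. Assuming learning with errors (LWE) and indistinguishability obfuscation, we show that it cannot, already for binary variables and in-degree two. The learner may output any circuit that computes an *unnormalized* density, and may incur KL divergence $N^{1-\epsilon}$ on $N$ variables, where the uniform distribution incurs at most $N$. The reason is that such networks can hide their entropy: we construct two families, with no latent variables, whose samples are indistinguishable and whose entropies differ by $N^{1-\epsilon}$. The construction writes a computation as a chain of thought, one token per gate, and adds decoy chains that conceal which tokens are the random ones. For models that are normalized by design, we obtain the same loss from LWE alone.

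## 1. Introduction

Density estimation is a basic use of Bayesian networks. Given samples from an unknown network $P$, we want a procedure that tells us how likely a new observation is. Kearns et al. (1994) call this *learning with an evaluator*. For bounded in-degree, nearly linearly many samples suffice (Canonne et al., 2017; Bhattacharyya et al., 2024b), but the known general algorithms take exponential time.

The classical NP-hardness results do not explain this. They concern finding a small graph, while a density estimator need not produce a graph at all. Indeed, Abbeel et al. (2006) learn networks of bounded degree in polynomial time by returning an unnormalized factor graph, provided the conditional probabilities are bounded away from zero. To our knowledge, it has remained open whether some efficient density estimator works for every network of bounded in-degree. We give a negative answer.

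**Theorem 1.1 (informal).** *Under cryptographic assumptions, no polynomial-time algorithm, given samples from a fully observed network of in-degree two on $N$ bits, can estimate its entropy within $N^{1-\epsilon}$. Nor can it learn the density, even up to normalization, within KL divergence $N^{1-\epsilon}$ or total variation distance $1/10$.*

Both the in-degree and the exponent are optimal. In-degree one is learnable by the Chow–Liu algorithm (Bhattacharyya et al., 2021), and error $N$ needs no samples.

Our starting point is the idea behind the universality theorem of Malach (2024). If every gate of a circuit is written down as a token, then each token is a linear threshold function of earlier ones. Malach uses this to show that such chains of thought are easy to learn. We use it to place cryptographic computations inside a fully observed Bayesian network.

The difficulty is that a chain of thought keeps nothing private. A pseudorandom generator hides the entropy of its output, but its trace displays the seed. We therefore store the secret key in the *order* of the tokens. Next to each step that depends on the key, we print the steps that other keys would have taken. For the computations we use, there are only polynomially many alternatives per step, and all of them can be computed without the key.

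We then build a trace containing a token that, depending on a hidden mode, is either a fresh coin or a function of the other coins. The learner cannot tell which. Repeating this gadget hides a nearly linear amount of entropy.

**Remark 1.2.** The coordinates appear in the same positions in every sample, and none is omitted. Only the order in which they were generated, and hence the graph, is unknown. Our networks contain deterministic nodes, which is why the algorithm of Abbeel et al. does not apply.

## 2. Related Work

**Learning Bayesian Networks.** Finding a network with few parameters is NP-hard (Chickering et al., 2004), even when one is promised to exist (Bhattacharyya et al., 2024a). Choo et al. (2023) point out that hardness of structure learning does not give hardness of distribution learning. Efficient distribution learners are known for polytrees and chordal graphs with a given skeleton (Choo et al., 2023; Bhattacharyya et al., 2024b). Our lower bound is for realizable data and allows any efficiently computable hypothesis.

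**Hardness for Fully Observed Models.** De et al. (2015) and Risteski & Vuong (2026) use signatures to show that learning to *sample* can be hard for satisfying assignments and for Ising models. There, the unnormalized density is given by a public verification circuit, so these arguments do not make it hard to learn. Bresler et al. (2014) prove hardness of estimating parameters from marginals, whereas our learner sees complete samples.

**Chain of Thought.** Malach (2024) and Joshi et al. (2025) learn arbitrary efficient computations from ordered traces. Kim et al. (2025) show that predicting tokens in an unfavorable order can be hard. Our learner may choose its own order, or use none.

**Cryptographic Tools.** Our signature scheme combines the bonsai signatures of Cash et al. (2010), the gadget trapdoors of Micciancio & Peikert (2012), and the masked sampler of Lyubashevsky & Wichs (2015). The analysis uses the prefix method (Hohenberger & Waters, 2009), lossy and all-but-one keys (Peikert & Waters, 2008; Goldwasser et al., 2010), and dual-mode encryption (Regev, 2009; Peikert et al., 2008). Modifying an obfuscated program where no valid signature exists follows Boneh & Zhandry (2014). Our contribution is to run these tools with every intermediate value exposed and still conceal the number of coins.

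## 3. Theory

Section 3.1 defines the learning problem and the assumptions. Section 3.2 shows how a computation with a secret key can have a public trace. Section 3.3 states the lower bounds. Logarithms are to base two.

### 3.1 Learnability

A *Bayesian network of in-degree $d$* is a distribution on $\{0,1\}^N$ whose coordinates can be generated in some order, each from a conditional distribution that depends on at most $d$ earlier ones.

**Definition 3.1.** An *unnormalized evaluator* is a circuit computing a function $\psi:\{0,1\}^N\to\mathbb{R}_{\ge0}$ that is not identically zero. It may output either $\psi(x)$ or $\log\psi(x)$. It represents the distribution $\hat P=\psi/\sum_x\psi(x)$.

This includes ordinary evaluators, factor graphs and energy-based models. We never ask the learner to compute the denominator.

All our networks have in-degree two and conditional probabilities in $\{0,\frac12,1\}$. Given the order, they are easy to learn by a standard argument. Each position has at most $81N^2$ possible rules, and a Bayesian mixture over them has cumulative log-loss regret at most $\log(81N^2)$. Stopping at a random one of $Q$ samples gives expected KL divergence at most $N\log(81N^2)/Q$.

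We use two assumptions, with security parameter $\lambda$. "Indistinguishable" means that polynomial-size circuits have negligible advantage.

**LWE.** Let $\chi$ be the discrete Gaussian of parameter $2\sqrt\lambda$, conditioned on $[-\lambda,\lambda]$. Let $d$ and $q$ be polynomially bounded, with $q$ a power of two. Then $(D,\,t^\top D+e^\top)$ is indistinguishable from uniform, where $D\in\mathbb{Z}_q^{\lambda\times d}$ and $t\in\mathbb{Z}_q^\lambda$ are uniform and $e\sim\chi^d$.

**Indistinguishability obfuscation (iO).** There is a randomized polynomial-time algorithm that maps a circuit to an equivalent circuit, such that its outputs on any two equivalent circuits of the same size are indistinguishable.

LWE follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Peikert et al., 2017). It implies one-way functions, and hence pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). Jain et al. (2021) construct iO from well-studied assumptions.

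### 3.2 Representation Results

Our circuits use three kinds of gates: the constant $1$, a copy, and $x\wedge\neg y$. These form a complete basis. The *trace* $\mathrm{tr}_C(x)$ lists the values of all wires of $C$ on input $x$, including the inputs. A *sampler* is a circuit whose inputs are fair coins.

**Definition 3.2.** A *trace network* is the distribution of the trace of a sampler, with the coordinates listed in an arbitrary fixed order.

A trace network has in-degree at most two. If it has $h$ coins, it is uniform on $2^h$ strings and has entropy $h$. In its generating order it is a linear next-token predictor as in Malach (2024), with a bias term and with ties broken at random.

The trace of one circuit can sometimes be generated in the order of another.

**Definition 3.3.** A circuit $C$ *covers* a sampler $S$ if for each wire $g$ of $S$ there is a wire $\pi(g)$ of $C$ such that, for all coins $\rho$, the value of $g$ on $\rho$ equals the value of $\pi(g)$ on $S(\rho)$.

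**Lemma 3.4.** *If $C$ covers a sampler $S$ with $h$ coins, then $\mathrm{tr}_C(S(\rho))$ is distributed as a trace network with $h$ coins.*

We will make $C$ public and keep $\pi$ secret. Only one operation will involve a secret. Let $q=2^k$, $M=2^r$, $A\in\mathbb{Z}_q^{n\times m}$ and $s\in\{0,1\}^m$, and write $[0,M)$ for the integers in that interval. A *masking circuit* $\mathsf{Mask}_{A,s}$ takes $y\in[0,M)^m$ and a bit $c$. It first computes $Ay \bmod q$ without reading $c$, and then computes the integer vector $z=y+cs$.

**Lemma 3.5 (decoy chains).** *The masking circuits can be chosen so that the following holds. From $A$ and $u\in\mathbb{Z}_q^n$ alone, one can build a circuit $\mathsf{Decoy}_{A,u}$ in time $\mathrm{poly}(n,m,k,r)$. For every $s\in\{0,1\}^m$ with $As=u$, each wire of $\mathsf{Mask}_{A,s}(y,c)$ equals a fixed wire of $\mathsf{Decoy}_{A,u}(y+cs,c)$, for all $y$ and $c$.*

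The idea is to sum the terms of $Ay$ in an order for which every partial sum depends on $s$ through one of only $2m$ offsets. Both lemmas are proved in Appendix A.1.

### 3.3 Hardness Results

**Hidden Entropy**

**Theorem 3.6.** *Assume LWE and iO, and fix $\epsilon\in(0,1)$ and $\alpha\ge1$. There are explicit integers $N=\lambda^{\Theta(1)}$, $T\ge N^{1-\epsilon}$ and $h$, and two random trace networks $P_0,P_1$ on $\{0,1\}^N$, such that:*

1. *Always $H(P_0)=h$ and $H(P_1)=h+T$.*
2. *Every polynomial-time algorithm given $N^\alpha$ samples distinguishes $P_0$ from $P_1$ with advantage $o(1)$.*

Applying the theorem with $\epsilon/2$ shows that no polynomial-time algorithm estimates the entropy within $N^{1-\epsilon}$ with probability $2/3$.

The basic gadget contains a bit $c$, an encryption $a$ of $c$, a signature on $a$, and an obfuscated program that returns $c$ when shown the signed ciphertext. In mode 1, the bit is a coin and the program decrypts it. In mode 0, the ciphertext is generated first and the program chooses the bit. A masking circuit then supplies encryption randomness consistent with both, so one coin is saved. The signature prevents the learner from testing the program on ciphertexts of its own. The proof is in Appendix A.3.

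**Density Estimation**

**Theorem 3.7.** *Assume LWE and iO, and fix $\epsilon\in(0,1)$. There is no polynomial-time algorithm that, given samples from any Bayesian network $P$ of in-degree two on $\{0,1\}^N$, returns with probability at least $2/3$ an unnormalized evaluator satisfying*
$$d_{\mathrm{TV}}(P,\hat P)\le \tfrac1{10}\qquad\text{or}\qquad \mathrm{KL}(P\,\|\,\hat P)\le N^{1-\epsilon}.$$

To prove this, we mix $P_0$ or $P_1$ with a point mass. The likelihood ratio between that point and a fresh sample reveals the entropy, and the normalizing constant cancels (Appendix A.4).

**Remark 3.8.** Both theorems hold for graphs of total degree three; see the end of Appendix A.4.

**Hardness Without Obfuscation**

Call a randomized circuit $\hat p$ with nonnegative rational outputs *self-normalized* if $\sum_x\mathbb{E}\,\hat p(x)\le1$. Examples are auto-regressive models in any order, $2^{-\text{length}}$ for a prefix-free compressor, and importance-sampling estimates of the likelihood of a latent-variable model.

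**Theorem 3.9.** *Assume LWE, and fix $\epsilon\in(0,1)$. Consider a polynomial-time learner that returns a self-normalized circuit on every input. For infinitely many $N$ there is a trace network $P$ on $\{0,1\}^N$ such that, for a fresh $X\sim P$,*
$$\Pr\big[-\log\hat p(X)\ge H(P)+N^{1-\epsilon}\big]=1-o(1).$$
*The probability includes the training data and all internal randomness.*

The proof (Appendix A.5) runs the learner in an indistinguishable experiment where the test point has much more entropy. This uses normalization on every input, a requirement that Theorem 3.7 does not make.

## 4. Discussion

An ordered chain of thought can be learned one token at a time. Our results show that this depends on being given the order. Without it, an efficient learner may fail to determine how many of the tokens are random, or how likely one observation is relative to another.

Our entropy gap is nearly linear in $N$ but small compared with the entropy itself, so multiplicative approximation of the entropy remains open. We also do not know whether obfuscation can be removed from Theorems 3.6 and 3.7. Finally, our graphs have many undirected cycles, and so do not settle the polytree question of Choo et al. (2023).

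## References

- Abbeel, Koller, Ng. Learning factor graphs in polynomial time and sample complexity. JMLR, 2006.
- Bhattacharyya, Gayen, Price, Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. STOC, 2021.
- Bhattacharyya, Choo, Gayen, Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024a.
- Bhattacharyya, Gayen, George John, Sen, Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024b.
- Boneh, Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO, 2014.
- Bresler, Gamarnik, Shah. Hardness of parameter estimation in graphical models. NeurIPS, 2014.
- Canonne, Diakonikolas, Kane, Stewart. Testing Bayesian networks. COLT, 2017.
- Cash, Hofheinz, Kiltz, Peikert. Bonsai trees, or how to delegate a lattice basis. EUROCRYPT, 2010.
- Chickering, Heckerman, Meek. Large-sample learning of Bayesian networks is NP-hard. JMLR, 2004.
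- Choo, Yang, Bhattacharyya, Canonne. Learning bounded-degree polytrees with known skeleton. arXiv:2310.06333, 2023.
- De, Diakonikolas, Servedio. Learning from satisfying assignments. SODA, 2015.
- Goldreich, Goldwasser, Micali. How to construct random functions. JACM, 1986.
- Goldwasser, Kalai, Peikert, Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.
- Håstad, Impagliazzo, Levin, Luby. A pseudorandom generator from any one-way function. SICOMP, 1999.
- Hohenberger, Waters. Short and stateless signatures from the RSA assumption. CRYPTO, 2009.
- Jain, Lin, Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC, 2021.
- Joshi, Vardi, Block, Goel, Li, Misiakiewicz, Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
- Kearns, Mansour, Ron, Rubinfeld, Schapire, Sellie. On the learnability of discrete distributions. STOC, 1994.
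- Kim, Shah, Kontonis, Kakade, Chen. Train for the worst, plan for the best: understanding token ordering in masked diffusions. ICML, 2025.
- Lyubashevsky, Wichs. Simple lattice trapdoor sampling from a broad class of distributions. PKC, 2015.
- Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.
- Micciancio, Peikert. Trapdoors for lattices: simpler, tighter, faster, smaller. EUROCRYPT, 2012.
- Peikert, Regev, Stephens-Davidowitz. Pseudorandomness of ring-LWE for any ring and modulus. STOC, 2017.
- Peikert, Vaikuntanathan, Waters. A framework for efficient and composable oblivious transfer. CRYPTO, 2008.
- Peikert, Waters. Lossy trapdoor functions and their applications. STOC, 2008.
- Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- Risteski, Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

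## A. Proofs

### A.1 Traces and Decoys

**Proof of Lemma 3.4.** We generate the wires of $C$ in three rounds.

First, visit the wires $g$ of $S$ in topological order, coins first. If $\pi(g)$ has not yet been generated, generate it by the rule of $g$, applied to the images of the parents of $g$. Those images have already been generated. Distinct coins are distinct functions of $\rho$ and so have distinct images. Hence exactly $h$ coins are used.

Second, let each remaining input of $C$ copy the image of the corresponding output of $S$.

Third, evaluate the remaining gates of $C$ in topological order.

By induction, every wire receives its value in $\mathrm{tr}_C(S(\rho))$. ∎

**Proof of Lemma 3.5.** Treat each row separately. Fix a row of $A$, let $\bar u$ be the corresponding entry of $u$, and write the entries of the row in binary as $\sum_{l<k}2^lA_{i,l}$, for $i\in[m]$. Order the $km$ terms $2^lA_{i,l}\,y_i$ by increasing $l$, and by $i$ within each $l$. Let $\Lambda_j(y)$ be the integer sum of the first $j$ terms.

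The masking circuit computes $\Lambda_j(y)\bmod q$ from $\Lambda_{j-1}(y)\bmod q$ and the relevant $y_i$, using a subcircuit $\mathsf{Add}_j$ that depends only on $A$. After all rows are done, it computes $z_i=\mathsf{Inc}_{s_i}(y_i,c)$. Here $\mathsf{Inc}_0$ and $\mathsf{Inc}_1$ are two fixed circuits with $\mathsf{Inc}_\beta(y_i,c)=y_i+c\beta$.

Suppose that term $j$ has exponent $l$ and that $As=u$. All later terms are multiples of $2^l$, so $\Lambda_j(s)\equiv\bar u\pmod{2^l}$. Also $0\le\Lambda_j(s)<2m\cdot2^l$. Therefore $\Lambda_j(s)$ lies in the public set
$$O_j=\{(\bar u\bmod 2^l)+2^l\,i' \;:\; 0\le i'<2m\}.$$
Put $O_0=\{0\}$. On input $(z,c)$, the decoy circuit computes all the candidates
$$(z_i-c\beta)\bmod M\quad(\beta\in\{0,1\}),\qquad\quad(\Lambda_j(z)-c\tau)\bmod q\quad(\tau\in O_j).$$
It runs a copy of $\mathsf{Add}_j$ on every pair of candidates for its two arguments. For each $i$ and $\beta$, it runs $\mathsf{Inc}_\beta$ on $(z_i-c\beta)\bmod M$ and $c$.

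When $z=y+cs$, the candidates with $\beta=s_i$ and $\tau=\Lambda_j(s)$ equal $y_i$ and $\Lambda_j(y)\bmod q$. These choices do not depend on $y$ or $c$. The corresponding copies reproduce every wire of the masking circuit. ∎

### A.2 Signatures with a Public Trace

**Parameters.** Given $\lambda$ and a tag length $\ell$, set
$$n=2\lambda,\quad M=2^{3\ell},\quad q=2^{4\ell},\quad K=n\log q,\quad m=3K,\quad \eta=2Km/M.$$
Messages have length $L\le\ell+K$.

Each construction below consists of $T$ blocks. Whenever $\ell\le\lambda$, the public circuit of one block has at most $\lambda^\gamma$ wires, for an integer constant $\gamma$ that depends only on the obfuscator and the pseudorandom function. We pad it with constants to exactly this size. Set $T=\lambda^{\lceil\gamma/\epsilon\rceil}$ and $N=T\lambda^\gamma$, so that $T\ge N^{1-\epsilon}$.

Finally, take $\ell=\lceil\Gamma\log\lambda\rceil$, where the constant $\Gamma\ge10$ is large enough that
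$$2^\ell\ge\lambda\,(TN^\alpha)^2. \tag{1}$$
There is no circularity: $\gamma$ does not depend on $\Gamma$, and $\ell\le\lambda$ for large $\lambda$. Both $q$ and $2^\ell$ are polynomial in $\lambda$.

We use two standard facts.

*Hashing.* For uniform $A\in\mathbb{Z}_q^{n\times m}$, the map $s\mapsto As$ is a universal hash function on $\{0,1\}^m$, because the difference of two distinct inputs has an entry $\pm1$. By the leftover hash lemma (Håstad et al., 1999), for uniform $s$ the pair $(A,As)$ is within total variation distance $\sqrt{q^n/2^m}=2^{-K}$ of uniform.

*Lossy matrices.* A *lossy matrix* $W$ has $n$ rows. The first $\lambda$ form a uniform matrix $D$, and each other row is $t^\top D+e^\top$ with fresh $t$ and $e$ as in LWE. By a hybrid over rows, $W$ is indistinguishable from uniform. For an integer vector $x$ with $\|x\|_1\le7MK^2$, the product $Wx$ is determined by $Dx$ and the $\lambda$ integers $\langle e,x\rangle$. For large $\lambda$, each of these has absolute value at most $7\lambda MK^2<q/4$. Hence
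$$\big|\{Wx:\|x\|_1\le7MK^2\}\big|\le q^\lambda(q/2)^\lambda=2^{K-\lambda}. \tag{2}$$

**The scheme.** Let $G\in\mathbb{Z}_q^{n\times K}$ be the matrix that reassembles binary expansions, so that $G:\{0,1\}^K\to\mathbb{Z}_q^n$ is a bijection. The secret key is a uniform $R\in\{0,1\}^{m\times K}$, with columns $R_j$. The public key $\mathit{pk}$ consists of

- a uniform $A\in\mathbb{Z}_q^{n\times m}$,
- the matrix $B_0=G-AR$, and
- uniform $B_{i,b}\in\mathbb{Z}_q^{n\times K}$ for $i\in[L]$ and $b\in\{0,1\}$.

A signature is a tuple $\sigma=(z_1,\dots,z_K,c_0,\dots,c_L)$ with $z_j\in[0,2M)^m$ and $c_i\in\{0,1\}^K$. It is *valid* for a message $w\in\{0,1\}^L$ and a target $v\in\mathbb{Z}_q^n$ if
$$\Phi_w(\sigma):=A\sum_jz_j+B_0c_0+\sum_{i=1}^LB_{i,w_i}c_i=v.$$

To compute $\mathsf{Sign}(w,v)$, draw uniform $y_1,\dots,y_K\in[0,M)^m$ and $c_1,\dots,c_L$, and set
$$c_0=G^{-1}\Big(v-\sum_jAy_j-\sum_{i=1}^LB_{i,w_i}c_i\Big),\qquad z_j=y_j+c_{0,j}R_j. \tag{3}$$
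The result is valid because $AR+B_0=G$. The signer uses $h_{\mathrm{sig}}=Km\log M+KL$ coins. It maps them bijectively onto the valid signatures satisfying $z_j-c_{0,j}R_j\in[0,M)^m$ for all $j$.

**Its public circuit.** Implement the signer by $K$ masking circuits $\mathsf{Mask}_{A,R_j}(y_j,c_{0,j})$ and a public subcircuit for the first formula in (3). The vector $u_j=AR_j$ is public, being column $j$ of $G-B_0$.

Let $C^{\mathrm{sig}}_{\mathit{pk},v}(w,\sigma)$ run $\mathsf{Decoy}_{A,u_j}(z_j,c_{0,j})$ for every $j$. Let it also run the public subcircuit, with $Az_j-c_{0,j}u_j$ in place of $Ay_j$. By Lemma 3.5, every wire of the signer equals a fixed wire of this circuit. The circuit is built from $(\mathit{pk},v)$ alone, whether or not a secret key exists.

Let $\Omega$ be the set of all tuples $\sigma$, valid or not, with every $z_j\in[0,M)^m$. Thus $|\Omega|=2^{h_{\mathrm{sig}}+K}$.

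**Lemma A.1.** *Fix the keys and $w$. The following distributions of $(v,\sigma)$ are within distance $\eta$: draw $v$ uniformly and $\sigma\leftarrow\mathsf{Sign}(w,v)$; or draw $\sigma$ uniformly from $\Omega$ and set $v=\Phi_w(\sigma)$.*

**Proof.** In both cases $v=\Phi_w(\sigma)$. In the first, $\sigma$ is uniform on a set of size $|\Omega|$. It belongs to $\Omega$ unless some coordinate of some $y_j$ equals $M-1$, which has probability at most $\eta$. ∎

**Lemma A.2.** *For every string $p$ of length at most $L$, there is an efficient "$p$-punctured" procedure that generates a public key and signs, for any target, the messages that do not extend $p$. It has two properties.*

1. *A polynomial-size adversary that sees the public key and requests at most $2^\ell$ such signatures distinguishes it from the real scheme with advantage at most $2^\ell\eta+\mathrm{negl}(\lambda)$.*
2. *The set of values $\Phi_w(\sigma)$, over all $w$ extending $p$ and all $\sigma$, has at most $2^{K-\lambda}$ elements.*

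**Proof.** Call the blocks $B_{i,1-p_i}$ with $i\le|p|$ *off-path*. Let $W$ be the concatenation of all other matrices in $\mathit{pk}$, including $A$ and $B_0$. We make four changes to the real scheme.

(a) Set each off-path block to $G-AR^{(i)}$, for a fresh uniform binary $R^{(i)}$. Hashing, applied column by column, bounds the cost by $LK2^{-K}$.

(b) To sign $w$, find an $i\le|p|$ with $w_i\ne p_i$. Run (3) with the roles of $(B_0,c_0,R)$ and $(B_{i,w_i},c_i,R^{(i)})$ exchanged. The new output is uniform on the valid signatures with $z_j-c_{i,j}R^{(i)}_j\in[0,M)^m$ for all $j$, again a set of size $2^{h_{\mathrm{sig}}}$. An old output whose masks $y_j$ all lie in $[1,M-2]^m$ belongs to this set, since both trapdoors are binary. So each signature changes by at most $2Km/M=\eta$.

(c) The matrix $R$ is now used only to define $B_0$. Replace $B_0$ by a uniform matrix, at cost $K2^{-K}$.

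(d) Now $W$ is uniform, and everything else is generated efficiently from it. Replace $W$ by a lossy matrix.

The result is the punctured procedure, and the first property follows. If $w$ extends $p$, then $\Phi_w(\sigma)$ uses no off-path block. It therefore equals $Wx$ for an integer vector with $\|x\|_1\le2MKm+K(L+1)\le7MK^2$. The second property follows from (2). ∎

### A.3 Proof of Theorem 3.6

We build a block whose entropy depends on a mode $\theta\in\{0,1\}$.

**Encryption.** For a key $(A',u)\in\mathbb{Z}_q^{n\times m}\times\mathbb{Z}_q^n$, a bit $c$ and $z\in[0,2M)^m$, let
$$\mathsf{Enc}(z,c)=A'z-cu.$$
We identify ciphertexts with strings of $K$ bits.

- In mode 0, $A'$ is uniform and $u=A's$ for a uniform $s\in\{0,1\}^m$.
- In mode 1, $[A'\mid u]$ is a lossy matrix with $q/2$ added to the last entry of $u$.

In both modes the key is indistinguishable from uniform, by hashing and by LWE respectively.

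In mode 1, let $t,e$ be the secret and error of the last row. For $a=\mathsf{Enc}(z,c)$,
$$a_n-\langle t,(a_1,\dots,a_\lambda)\rangle=\langle e,(z,-c)\rangle-cq/2 \pmod q .$$
The inner product on the right has absolute value below $q/4$. Rounding therefore gives a function $\mathsf{Dec}$ that always recovers $c$.

**The program.** Generate signature keys for messages $w=(\mu,a)$, consisting of a tag $\mu\in\{0,1\}^\ell$ and a ciphertext $a$. Draw one uniform target $v$. Let $f:\{0,1\}^\ell\to\{0,1\}$ be a pseudorandom function, and put
$$g_0(\mu,a)=f(\mu),\qquad g_1(\mu,a)=\mathsf{Dec}(a).$$
The program $F_\theta(w,\sigma)$ returns $g_\theta(w)$ if $\sigma$ is valid for $(w,v)$, and $0$ otherwise. Let $\tilde F$ be its obfuscation. All programs in this proof are first padded to one common size, polynomial in $\lambda$ and $\ell$. The public data are $\mathit{pp}=(\mathit{pk},v,A',u,\tilde F)$.

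**The samplers.** Both samplers output $x=(\mu,z,c,\sigma)$.

- $S_1$ draws $\mu$, $z\in[0,M)^m$ and $c$ uniformly. It computes $a=\mathsf{Enc}(z,c)$ and $\sigma\leftarrow\mathsf{Sign}((\mu,a),v)$.
- $S_0$ draws $\mu$ and $y\in[0,M)^m$ uniformly. It computes $a=A'y$, then $\sigma\leftarrow\mathsf{Sign}((\mu,a),v)$, then $c=\tilde F((\mu,a),\sigma)$, and finally $z=y+cs$. The first and last steps use $\mathsf{Mask}_{A',s}$.

In both cases $a=\mathsf{Enc}(z,c)$. The sampler $S_\theta$ has $h'+\theta$ coins, where $h'=\ell+m\log M+h_{\mathrm{sig}}$.

Let $C_{\mathit{pp}}(x)$ compute $a=\mathsf{Enc}(z,c)$, by the same circuit as $S_1$, and then run
$$\mathsf{Decoy}_{A',u}(z,c),\qquad C^{\mathrm{sig}}_{\mathit{pk},v}((\mu,a),\sigma),\qquad\tilde F((\mu,a),\sigma).$$
This circuit is built from $\mathit{pp}$ by the same rule in both modes, and in mode $\theta$ it covers $S_\theta$. By Lemma 3.4, its trace on the output of $S_\theta$ is a trace network of entropy $h'+\theta$.

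Let $P_\theta$ be the product of $T$ independent copies of this network, all with the same keys. The first claim holds with $h=Th'$.

**Reduction to a table.** The $N^\alpha$ samples are efficiently computable from $\mathit{pp}$ and $TN^\alpha$ outputs of $S_\theta$. By (1), the tags of these outputs are distinct except with probability $1/\lambda$.

Consider the *table* consisting of $\mathit{pp}$ and, for every tag $\mu$, one independent output $(\mu,z_\mu,c_\mu,\sigma_\mu)$ of $S_\theta$ with that tag. It has polynomial size, and reading random rows simulates the samples up to error $1/\lambda$. It suffices to show that the tables of the two modes can be distinguished only with advantage $o(1)$. We transform both into the same experiment.

*Step 1: make the signed messages computable from short keys.* Let $f':\{0,1\}^\ell\to[0,M)^m$ be an independent pseudorandom function. We replace each $(z_\mu,c_\mu)$ by $(f'(\mu),f(\mu))$, and sign the resulting ciphertext.

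In mode 1, the pairs are uniform and neither function appears elsewhere. The change is indistinguishable by pseudorandomness.

In mode 0, we already have $c_\mu=f(\mu)$, which does not depend on $y$. Given all keys, $z_\mu=y+f(\mu)s$ is thus within $m/M$ of uniform on $[0,M)^m$, and the signed message is determined by $(\mu,z_\mu,c_\mu)$. Make all $z_\mu$ uniform, at cost $2^\ell m/M=o(1)$. Then replace them by $f'(\mu)$, using that $f'$ appears nowhere else. From here on, $s$ is used only to generate $u$.

Put $a(\mu)=\mathsf{Enc}(f'(\mu),f(\mu))$, and call the messages $(\mu,a(\mu))$ *genuine*. Only genuine messages are signed. In both modes,
$$g_\theta(\mu,a(\mu))=f(\mu). \tag{4}$$

*Step 2: erase the program on all other messages.* For each tag $\mu$ and each $i\in[K]$, form the string consisting of $\mu$, the first $i-1$ bits of $a(\mu)$, and the negation of its $i$-th bit. List these strings as $p_1,\dots,p_J$ in lexicographic order of $(\mu,i)$, where $J=2^\ell K$. A message is non-genuine exactly when it extends one of them.

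Let $F^{(j)}$ agree with $F_\theta$, except that it returns $0$ on messages extending one of $p_1,\dots,p_j$. This program need not store the prefixes. It computes $a(\mu)$ from the keys of $f$ and $f'$, finds the first bit $i$ at which $a$ differs from it, if any, and compares the rank of $(\mu,i)$ with $j$. Its size is therefore polynomial in $\lambda$ and $\ell$. Since $F^{(0)}$ is equivalent to $F_\theta$, by iO we may obfuscate $F^{(0)}$ instead.

To pass from $F^{(j-1)}$ to $F^{(j)}$, first fix the encryption keys and the keys of $f$ and $f'$. They determine $p_j$ and are independent of the signature keys. Then proceed as follows.

1. Switch to the $p_j$-punctured signature scheme. Lemma A.2 applies because the table contains $2^\ell$ signatures and no genuine message extends $p_j$.
2. The target $v$ is uniform and independent of the public key. By Lemma A.2(2), with probability at least $1-2^{-\lambda}$ no extension of $p_j$ has any valid signature. In that case $F^{(j-1)}$ and $F^{(j)}$ are equivalent, and iO lets us exchange them.
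3. Switch back to the real signature scheme.

As $J$ is polynomial, the total advantage over all $j$ is at most
$$2J\cdot2^\ell\eta+\mathrm{negl}(\lambda)=12K^32^{-\ell}+\mathrm{negl}(\lambda)=o(1).$$

*Step 3: remove the mode.* By (4), $F^{(J)}$ is equivalent to the following program: return $f(\mu)$ if $a=a(\mu)$ and the signature is valid, and return $0$ otherwise. By iO, we may obfuscate this program instead. It does not contain the decryption key.

The table is now generated from $(A',u)$ by an efficient procedure that is the same in both modes. In each mode $(A',u)$ is indistinguishable from uniform, so the two tables are indistinguishable. This proves the second claim. ∎

### A.4 Proof of Theorem 3.7

Suppose that such a learner exists. Apply Theorem 3.6 with $\epsilon/2$, and with $\alpha$ so large that $N^\alpha$ exceeds the learner's running time on $N+1$ variables. Given samples from $P_\theta$, we can sample from
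$$P'=\tfrac12\,\delta_{\mathbf 0}+\tfrac12\,(\delta_1\otimes P_\theta)\qquad\text{on }\{0,1\}^{N+1}.$$

This is a Bayesian network of in-degree two. To see this, add a fair coin $\xi$ to $P_\theta$. Replace each constant $1$ by a copy of $\xi$, and each old coin by a node that is fair when $\xi=1$ and zero otherwise. Copies and the gate $x\wedge\neg y$ preserve zero, so $\xi=0$ yields the string $\mathbf 0$.

Run the learner on $P'$ to obtain $\psi$. Draw a fresh $X\sim P_\theta$, and guess $\theta=1$ if
$$\hat H:=\log\psi(\mathbf 0)-\log\psi(1,X)$$
exceeds $h+T/2$. On the support of $P'$, let $\Delta=\log(P'/\hat P)$. Since $P_\theta$ is uniform on its support,
$$\hat H=H(P_\theta)-\Delta(\mathbf 0)+\Delta(1,X). \tag{5}$$

Put $\tau=T/5$, and call a point *bad* if $|\Delta|\ge\tau$. For every $\tau'\ge0$ we have $P'(\Delta\le-\tau')\le2^{-\tau'}$, because $P'\le2^{-\tau'}\hat P$ on that set. In particular, the negative part of $\Delta$ has expectation at most $2$. For the upper tail there are two cases.

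- If $d_{\mathrm{TV}}(P',\hat P)\le1/10$, then $(1-2^{-\tau})\,P'(\Delta\ge\tau)\le1/10$.
- If $\mathrm{KL}(P'\|\hat P)\le(N+1)^{1-\epsilon}$, Markov's inequality for the positive part of $\Delta$ gives $P'(\Delta\ge\tau)\le((N+1)^{1-\epsilon}+2)/\tau=o(1)$.

So whenever the learner succeeds, the bad points have $P'$-mass at most $1/10+o(1)$. Then $\mathbf 0$, which has mass $1/2$, is not bad, and $(1,X)$ is bad with probability at most $1/5+o(1)$. If neither is bad, (5) gives $|\hat H-H(P_\theta)|<T/2$, and the guess is correct.

In each mode the guess is therefore correct with probability at least $\frac23\cdot\frac45-o(1)=\frac8{15}-o(1)$. This contradicts Theorem 3.6. ∎

*Total degree three.* Within a block, each node has at most $\lambda^\gamma$ children. Follow every node by a chain of $\lambda^\gamma$ copies, and let each child read a different copy. Every node then has total degree at most three. On samples, this just repeats each coordinate a fixed number of times, so it preserves entropy and indistinguishability and only increases $\gamma$. Treat $\xi$ in the same way, using $N$ copies. This proves Remark 3.8.

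### A.5 Proof of Theorem 3.9

Let $N^\alpha$ bound the learner's running time. Use the signature scheme with $L=\ell$ and independent uniform targets $v_1,\dots,v_T$. A sample is generated by drawing a single tag $\mu$, computing $\sigma_i\leftarrow\mathsf{Sign}(\mu,v_i)$ for all $i\in[T]$, and concatenating the traces of $C^{\mathrm{sig}}_{\mathit{pk},v_i}(\mu,\sigma_i)$. By Lemma 3.4, this is a trace network $P$ with entropy $h=\ell+Th_{\mathrm{sig}}$.

Draw the keys and targets, train the learner, and evaluate $\hat p$ on a test point $X$ with tag $\mu^*$ and signatures $\sigma^*=(\sigma_1^*,\dots,\sigma_T^*)$. We bound the probability of the efficiently testable event
$$\mathcal E=\{\hat p(X)\ge2^{-h-T}\}.$$
Draw $\mu^*$ first, and make three changes to the experiment.

1. Draw each $\sigma_i^*$ uniformly from $\Omega$, and set $v_i=\Phi_{\mu^*}(\sigma_i^*)$. By Lemma A.1, this costs $T\eta$.
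2. Draw the training tags from the complement of $\mu^*$. This costs $N^\alpha2^{-\ell}$.
3. Use the $\mu^*$-punctured scheme for the public key and the training signatures, of which there are at most $TN^\alpha\le2^\ell$. By Lemma A.2, this costs $2^\ell\eta+\mathrm{negl}(\lambda)$.

Together these change $\Pr[\mathcal E]$ by $o(1)$.

In the final experiment, fix all randomness except $\sigma^*$ and the coins used to evaluate $\hat p$. The training data, the learned circuit and the public circuits depend on $\sigma^*$ only through $(v_1,\dots,v_T)$. By Lemma A.2(2), this tuple takes at most $2^{(K-\lambda)T}$ values.

For each such value, the map $\sigma^*\mapsto X$ is injective, because a trace contains its input. Self-normalization then bounds the sum of $\mathbb{E}\,\hat p(X)$ over the corresponding $\sigma^*$ by $1$. Averaging over $\sigma^*$ gives
$$\mathbb{E}\,\hat p(X)\le\frac{2^{(K-\lambda)T}}{|\Omega|^T}=2^{-(h_{\mathrm{sig}}+\lambda)T}.$$
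By Markov's inequality, $\Pr[\mathcal E]\le2^{\ell+T-\lambda T}=o(1)$.

Thus $\Pr[\mathcal E]=o(1)$ in the original experiment as well, and by averaging this holds for some fixed choice of keys and targets. Since $T\ge N^{1-\epsilon}$, the theorem follows. ∎
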